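# What Device Storage Buys: A Tight Storage–Uplink–Computation Trade-off for Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compression methods for federated learning (FL) differ in what a device remembers between rounds. Error feedback keeps a vector as large as the model, while subspace methods keep little or nothing. We determine the value of this storage for smooth nonconvex stochastic optimization in dimension $d$. Suppose a device uploads $l$ bits per round and retains $s$ bits. Up to logarithmic factors, the optimal number of gradient evaluations is $1+d/(l+s)$ times the optimal number without either constraint. This holds for exact gradients, for bounded variance and for individually smooth samples. The lower bound allows arbitrary randomized encoders, any number of adaptive local steps, unlimited server memory and a free downlink. A buffered subspace method attains it. Thus nearly linear storage is necessary to compress strongly without extra computation. Moreover, at high accuracy with noisy gradients and fixed local work per round, compression without storage saves at most logarithmic factors in total uplink traffic.**

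***Index Terms*—Federated Learning, Subspace Methods, Error Feedback, Time–Space Trade-offs, Lower Bounds**

## I. Introduction

An edge device in FL computes a high-dimensional update but can upload only a small part of it. It may store the remainder for later rounds, as error feedback does, or discard it. The first choice uses scarce storage, and the second appears to waste computation.

Shi and Eryilmaz [1] studied this choice through two subspace methods. FL-SSGD stores nothing, and the compression ratio multiplies the variance term in its convergence bound. FL-SSVRG stores a few projections of a gradient and uploads them over several rounds. In their experiments, the methods with storage needed much less uplink time. This raises the question of whether a better encoder, more local training or a more capable server could remove the need for storage.

We show that they cannot, and we find the trade-off for every storage size. Let $W_\star$ be the optimal number of gradient evaluations without constraints. Our contributions are the following.

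- In Section III we give a simple buffered subspace method. With $l$ uplink bits per round and $s$ bits of storage, it uses $\tilde O((1+d/(l+s))W_\star)$ evaluations.
- In Section IV we prove our main result, a matching lower bound for all methods. It covers the $\varepsilon^{-2}$, $\varepsilon^{-3}$ and $\varepsilon^{-4}$ regimes, needs only polylogarithmic dimension, and allows budgets that vary across devices and rounds.
- In Section V we derive the optimal uplink time at high accuracy under time sharing and channel sharing. We also treat datasets that can be reread by index, where our bounds are tight only in part of the parameter range.

The lower bound has content even for one device with exact gradients. Such a device can solve the whole problem in one round, upload $l$ bits of the answer, forget it and start again. We show that without storage, no scheme of checkpoints kept at the server improves on this recomputation by more than logarithmic factors.

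### A. Related Works

*1) Compression With and Without Storage:* Error feedback [2] and the method of [3] remove the compression ratio from the leading stochastic term, using $d$-dimensional device state. FetchSGD [4] moves this state to the server under an additional heavy-hitter assumption, and [5] compresses the state itself. Our theorem limits every such approach under the standard assumptions.

*2) Lower Bounds:* The unconstrained nonconvex rates were established in [6], [7]. The $\varepsilon^{-3}$ bound of [7] uses mean-squared smoothness, and [8] treats finite sums under individual smoothness. The nonconvex compression bounds of [3], [9] concern zero-respecting methods with prescribed compressors and do not restrict storage.

For arbitrary encoders, a factor $d/l$ is known in convex problems when each gradient is quantized separately [10], [11]. Those proofs reduce optimization to a single estimation problem, which does not give the nonconvex rates. The memory lower bound of [12] concerns convex problems and restricts the memory of the entire algorithm. We know of no earlier nonconvex bound that combines storage, uplink and local computation.

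*3) Tools:* Our hard function builds on the chain and soft projection of [6]. Spreading a weak, dense signal over the samples follows the idea in [8]. We also adapt the Fisher information approach of [13] and the replay argument used for memory-hard functions [14]. The additional ingredients are a chain that reuses its coordinates and a splitting of each secret direction into two correlated copies.

### B. Notational Convention

The Euclidean norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive universal constants that may change between uses. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. A tilde hides powers of $\log(dW_\star)$.

## II. Problem Formulation

There are $n$ devices and one server, with objective

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi),\qquad x\in\mathbb R^d. \tag{1}$$

A method *succeeds* if the server outputs $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

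The activity of one device in one round is a *session*. It has three steps.

1. The server fixes budgets $l$ and $s$, with $l+s\ge1$, and sends the device any information it likes.
2. The device draws fresh independent samples from $\mathcal D_i$ and makes adaptive *calls*. A call names a query point $x$ and a sample $\xi$ drawn in this session, and returns $F(x;\xi)$ and $\nabla F(x;\xi)$.
3. The device uploads $l$ bits and retains $s$ bits. Both strings may be arbitrary functions of everything it has seen. All else is erased, including the samples.

Calls are the only access to the objective. Scratch memory within a session, server memory, arithmetic and shared randomness are unlimited. The model includes FL-SSGD, local SGD, Top-$k$ with error feedback and online variance reduction.

We write $w_k$ for the number of calls in session $k$ and $b_k$ for its combined budget $l+s$.

## III. A Buffered Subspace Method

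Suppose the budgets are fixed and a device can make $K\ge2$ calls per round. Algorithm 1 estimates the gradient one coordinate subspace at a time. As in FL-SSVRG [1], a stored projection is uploaded over several rounds. The outer loop is normalized SGD when $q=1$ and SPIDER [15] otherwise. Each number is represented with $B$ bits.

**Algorithm 1** Buffered Subspace Sweep

```
Input: step h, iterations H, epoch length q, batch sizes M0 and M1.
Set x_0 = 0 and d0 = min{d, floor(max{l,s}/B)}.
Split the coordinates into ceil(d/d0) blocks of size at most d0.
for t = 0 to H-1 do
    if q divides t:  φ(ξ) = ∇F(x_t;ξ),                  M = M0,  G_t = 0
    else:            φ(ξ) = ∇F(x_t;ξ) - ∇F(x_{t-1};ξ),  M = M1,  G_t = G_{t-1}
    for each block, with selection matrix P, do
        Server: pick min{n,M} devices uniformly without replacement.
                Resend their instructions in every round.
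        Device: draw ceil(M/n) new samples, floor(K/2) per round, and sum P^T φ(ξ).
                If s > l, store the running sum, then upload it l bits at a time.
                Otherwise upload each round's sum immediately.
        Server: add P times the average over these samples to G_t.
    Server: x_{t+1} = x_t - h G_t/||G_t||, with no move if G_t = 0.
Output one of x_0, ..., x_{H-1} uniformly at random.
```

**Assumption 1.** *The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.*

**Assumption 2.** *For every $x$, $\mathbb E_{\mathcal D_i}\nabla F(x;\xi)=\nabla f_i(x)$ and $\frac1n\sum_i\mathbb E_{\mathcal D_i}\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.*

**Assumption 3.** *Every $F(\cdot\,;\xi)$ is $L$-smooth.*

We assume $L\Delta\ge C\varepsilon^2$ throughout and consider two problem classes, with

$$W_\star=\begin{cases}\Big(1+\dfrac{\sigma^2}{\varepsilon^2}\Big)\dfrac{L\Delta}{\varepsilon^2}&\text{under Assumptions 1–2},\\[3mm] \dfrac{\sigma^2}{\varepsilon^2}+\Big(1+\dfrac\sigma\varepsilon\Big)\dfrac{L\Delta}{\varepsilon^2}&\text{under Assumptions 1–3}.\end{cases}\tag{2}$$

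Exact gradients correspond to $\sigma=0$.

**Theorem 1.** *For either class there is $B=O(\log(dW_\star))$ with the following property. If $\max\{l,s\}\ge B$ and $l\ge1$, then Algorithm 1 with suitable parameters succeeds using*

$$O\Big(\Big(1+\frac{dB}{l+s}\Big)W_\star\Big)\ \text{calls},\qquad O\Big(\Big(1+\frac{dB}{l+s}\Big)\frac{W_\star}{nK}+\Big(1+\frac{dB}{l}\Big)\frac{L\Delta}{\varepsilon^2}\Big)\ \text{rounds}.\tag{3}$$

*Proof.* Take $h=\varepsilon/(10L)$, $H=\lceil200L\Delta/\varepsilon^2\rceil$, $M_0=1+\lfloor1250\sigma^2/\varepsilon^2\rfloor$ and $M_1=13q$. Take $q=1$ for the first class and $q=1+\lfloor\sigma/\varepsilon\rfloor$ for the second.

The batch sizes sum to $O(W_\star)$, and there are $O(1+dB/(l+s))$ blocks. One block takes at most $4M$ calls and $O(1+M/(nK)+d_0B/l)$ rounds. This gives (3).

Before rounding, each block estimate is conditionally unbiased. Variances add over blocks and over the steps of an epoch. So the unrounded estimate of $\nabla f(x_t)$ has mean squared error at most

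$$\sigma^2/M_0+(q-1)L^2h^2/M_1\le\varepsilon^2/625.$$

There are $O(dW_\star)$ calls, and $\|\nabla f(x_t)\|\le\sqrt{2L\Delta}+LhH$. By Markov's inequality, with probability $9/10$ the norms of all computed gradients sum to at most $C\varepsilon dW_\star^2$. Use fixed-point numbers with this range and spacing $c\varepsilon/(d^2W_\star)$. They need $O(\log(dW_\star))$ bits, and on this event rounding changes each $G_t$ by at most $\varepsilon/100$.

Smoothness gives

$$f(x_{t+1})\le f(x_t)-h\|\nabla f(x_t)\|+2h\|G_t-\nabla f(x_t)\|+Lh^2/2.$$

Summing over $t$, the expectation of $\|\nabla f(\hat x)\|$ restricted to that event is at most $\Delta/(hH)+\varepsilon/10+Lh/2\le\varepsilon/5$. The failure probability is at most $1/10+1/5<1/3$. □

## IV. A Matching Lower Bound for All Methods

Algorithm 1 discards most coordinates of every gradient it computes. The next theorem shows that this waste is unavoidable.

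**Theorem 2.** *Consider either class in (2). Suppose $d\ge C\log^2W_\star$, and put $p=\lfloor d/(3\log_2W_\star)\rfloor$. For every method that succeeds on the whole class, there is an instance with identical devices on which*

$$\mathbb E\sum_k w_k\min\{b_k,p\}\ \ge\ c\,p\,W_\star. \tag{4}$$

*In particular, with fixed budgets the expected number of calls is at least*

$$c\Big(1+\frac{d}{(l+s)\log W_\star}\Big)W_\star. \tag{5}$$

The proof has to overcome two obstacles.

First, in the usual chain of length $T$, a query passes a link by having correlation about $T^{-1/2}$ with a secret direction. Roughly $d/T$ bits provide that correlation. We need constant correlation at every link, so our chain has to erase and reuse its coordinates.

Second, a long session can learn a secret direction exactly and upload an arbitrary hash of it. Fisher information bounds do not apply to such messages. We therefore use two correlated directions per link. The *lock* must be matched to pass the link. The *guide* points toward the lock and is seen only through noisy samples.

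**Lemma 1.** *Let $\gamma=1/80$ and $T=2^{J+1}-1$, with $J\ge0$ an integer. There are maps $\rho_1,\dots,\rho_T$ from $\mathbb R^{(2J+1)p}$ into the unit ball of $\mathbb R^p$ and a smooth function $\Phi(x;a,g)$ with the properties below. The parameters are locks $a_1,\dots,a_T\in\mathbb R^p$ and guides $g_1,\dots,g_T\in\mathbb R^p$, and $\Phi$ is affine in $g$. Say that $x$ hits lock $t$ if $\langle a_t,\rho_t(x)\rangle>\gamma$.*

*(a) Each $x$ has a stage $\tau(x)\in\{1,\dots,T\}$, determined by $x$ and the locks. Near $x$, the only guide on which $\Phi$ depends is $g_{\tau(x)}$. If $x$ hits no lock of index at least $t$, then $\tau(x)\le t$, and replacing $a_t,\dots,a_T$ by zero changes neither $\tau(x)$ nor $\Phi$ near $x$.*

*(b) If all $\|a_t\|\le1$ and $\|g_t\|\le\Gamma$, where $\Gamma\ge1$, then $\Phi$ is $C\Gamma$-smooth and $\|\nabla\Phi(x;a,g)-\nabla\Phi(x;a,0)\|\le C\Gamma$.*

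*(c) Suppose also that $\Gamma=1$, $\|a_t\|^2\ge1/4$ and $\langle a_t,g_t\rangle\ge1/4$ for all $t$. Then $\Phi(0)-\inf\Phi\le12T$, and every $x$ with $\|\nabla\Phi(x)\|\le1/50$ hits lock $T$.*

*Proof.* **Construction.** Number the nodes of a complete binary tree of height $J$ in post-order: left subtree, right subtree, then parent. The root is $T$, and leaves have height zero. Write $v0$ and $v1$ for the children of $v$.

Split $x$ into $2J+1$ *registers* in $\mathbb R^p$. The root has its own register. At each lower height, all left children share one register and all right children share another. Put

$$\lambda_j=(3/2)^j,\qquad \psi(y)=\sqrt{1+\|y\|^2},\qquad \rho(y)=\nabla\psi(y)=y/\psi(y).$$

For a node $v$ of height $j$ with register $y$, let $\rho_v(x)=\rho(y/\lambda_j)$ and $z_v=\langle a_v,\rho_v(x)\rangle$.

Fix smooth nondecreasing functions $\phi_1,\phi_2,\phi_3:\mathbb R\to[0,1]$ with bounded derivatives such that:

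- $\phi_1=0$ on $(-\infty,2\gamma]$ and $\phi_1'\ge1$ on $[3\gamma,7\gamma]$;
- $\phi_2=0$ on $(-\infty,3\gamma]$ and $\phi_2=1$ on $[4\gamma,\infty)$;
- $\phi_3=0$ on $(-\infty,6\gamma]$ and $\phi_3=1$ on $[7\gamma,\infty)$.

Let $D_0=2$ and $D_j=2(D_{j-1}+\lambda_{j-1})+2\lambda_j$. For $v$ of height $j$, define

$$\begin{aligned}e_v&=-\lambda_j\big(1+\langle g_v,\rho_v(x)\rangle\big),\\ u_v&=h_{v0}+\phi_3(z_{v0})\big[h_{v1}+\phi_3(z_{v1})e_v\big]\qquad(u_v=e_v\text{ at a leaf}),\\ h_v&=(1-\phi_2(z_v))u_v-\phi_2(z_v)D_j-\lambda_j\phi_1(z_v).\end{aligned}\tag{6}$$

As $z_v$ grows, $\phi_2$ replaces the subtree of $v$ by a constant and frees its registers. Then $\phi_3$ activates the next part of the tree. Finally, set

$$\Phi=h_T+\sum_y\lambda_{j(y)}\big(\psi(y/\lambda_{j(y)})-1\big),$$

where $y$ ranges over the registers and $j(y)$ is the height of $y$. This function is affine in $g$.

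**Part (a).** Start at the root and repeatedly move to the first child with $z<5\gamma$. Stop when there is no such child, and let $\tau(x)$ be the last node.

If $z_v<5\gamma$, then $\phi_3(z_v)=0$ near $x$. If $z_v\ge5\gamma$, then near $x$

$$h_v=-D_j-\lambda_j\phi_1(z_v).\tag{7}$$

Hence $e_{\tau(x)}$ is the only guide term that remains.

Any node $t<\tau(x)$ lies in the subtree of a node $v\ge t$ that is either a child of $\tau(x)$ or a left sibling of a node on the path. That node has $z_v\ge5\gamma$, so its lock is hit. This proves the bound on $\tau(x)$.

If $z_v\le\gamma$, all three $\phi_i(z_v)$ vanish near $x$. Replacing $a_v$ by zero then changes neither (6) nor the path.

**Part (b).** First let $\Gamma=1$. Induction gives

$$-D_j\le u_v\le0,\qquad -D_j-\lambda_j\le h_v\le0,\qquad D_j+\lambda_j=3\sum_{i=0}^j2^{j-i}\lambda_i\le12\cdot2^j.\tag{8}$$

At height $j$, the functions $\phi_i(z_v)$ and $\langle g_v,\rho_v\rangle$ have gradients $O(\lambda_j^{-1})$ and Hessians $O(\lambda_j^{-2})$. Near any point, at most one child of $v$ contributes to $u_v$ in a form other than (7). Its multiplier in $h_v$ lies in $[0,1]$.

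Let $A_j$ and $A_j'$ bound the gradient and Hessian norms of $h_v$ at height $j$. The product rule and (8) allow

$$A_j\le A_{j-1}+C2^j/\lambda_j,\qquad A_j'\le A_{j-1}'+CA_{j-1}/\lambda_j+C2^j/\lambda_j^2.$$

Thus $A_j\le C(4/3)^j$ and $A_j'\le A_{j-1}'+C(8/9)^j$. The increments are summable, so $A_j'\le C$. The register sum in $\Phi$ is $1$-smooth. For general $\Gamma$, use

$$\Phi(\cdot\,;a,g)=\Gamma\,\Phi(\cdot\,;a,g/\Gamma)-(\Gamma-1)\Phi(\cdot\,;a,0).$$

Now let $v=\tau(x)$ have height $j$. Near $x$, the difference $\Phi(\cdot\,;a,g)-\Phi(\cdot\,;a,0)$ equals $-\lambda_j\langle g_v,\rho_v\rangle$ times a product of factors $\phi_3$ and $1-\phi_2$. There are at most two factors at each height $i\ge j-1$ and none lower. Its gradient therefore has norm at most $\Gamma(1+C\lambda_j\sum_{i\ge j-1}\lambda_i^{-1})\le C\Gamma$.

**Part (c).** The gap bound follows from (8). Suppose $z_T\le\gamma$ and $\|\nabla\Phi(x)\|\le1/50$.

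Walk from the root as follows. While the current node has $z<3\gamma$, move to its first child with $z\le7\gamma$, if there is one. Let $v$ be the last node and $j$ its height. Then $z_v\le7\gamma$.

Proper ancestors of $v$ have $z<3\gamma$, and left siblings of path nodes have $z>7\gamma$. So near $x$,

$$h_T=h_v+\phi_3(z_v)Q+Q',$$

where $Q\le0$ and neither $Q$ nor $Q'$ depends on the register $y$ of $v$. The gradient of $\Phi$ in that register is

$$\rho-(\nabla\rho)\,\omega,\qquad \omega=\mu_1a_v+\mu_2g_v,$$

with $\rho$ and $\nabla\rho$ evaluated at $y/\lambda_j$. Here $\mu_2\ge0$ is the multiplier of $e_v$. Also $\mu_1\ge\phi_1'(z_v)\ge0$, because $u_v\ge-D_j$ and $Q\le0$. If $z_v\ge3\gamma$, then $\mu_1\ge1$. Otherwise every child of $v$ has $z>7\gamma$, so $\mu_2=1$. In both cases $\mu_1+\mu_2\ge1$.

The matrix $\nabla\rho=(\mathbf I-\rho\rho^T)/\psi$ has an inverse of norm $\psi^3$, which maps $\rho$ to $\psi^3\rho$. Hence $\|\rho-\omega/\psi^3\|\le1/50$. Put $\mu=(\mu_1+\mu_2)/\psi^3$.

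- If $\|\rho\|\ge1/2$, then $\mu\ge\|\omega\|/\psi^3\ge0.48$.
- If $\|\rho\|<1/2$, then $\psi^3<2$, so $\mu\ge1/2$.

It follows that $z_v=\langle a_v,\rho\rangle\ge\mu/4-1/50\ge1/10>7\gamma$, a contradiction. □

The second lemma bounds what a short message can say about an adaptively stopped Gaussian sum.

**Lemma 2.** *Let $Z_1,Z_2,\dots$ be independent $\mathcal N(0,\mathbf I_p)$ vectors and let $\nu$ be a bounded stopping time. Let $\Pi$ be a function of $Z_1,\dots,Z_\nu$ with at most $2^b$ values, where $b\ge1$. Then*

$$\mathbb E\Big\|\mathbb E\Big[\sum_{j\le\nu}Z_j\,\Big|\,\Pi\Big]\Big\|^2\le C\min\{b,p\}\,\mathbb E\nu.$$

*Proof.* Realize the $Z_j$ as increments of a Brownian motion $S$. For each value $\pi$, choose a unit vector $e_\pi$ along $\mathbb E[S(\nu)\mid\Pi=\pi]$, and define the seminorm $|y|=\max_\pi|\langle e_\pi,y\rangle|$. By Jensen's inequality the left side is at most $\mathbb ES_*^2$, where $S_*=\sup_{t\le\nu}|S(t)|$.

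Doob's inequality and the Gaussian maximal inequality give $\chi:=\mathbb E\sup_{t\le1}|S(t)|^2\le C\min\{b,p\}$.

We now use the good-$\lambda$ argument of [16]. Apply the strong Markov property when $|S|$ first reaches $\lambda$, followed by Brownian scaling and Markov's inequality. This gives

$$\Pr(S_*>2\lambda)\le\Pr\big(\nu>\lambda^2/(8\chi)\big)+\tfrac18\Pr(S_*\ge\lambda).$$

Integrating against $2\lambda\,d\lambda$ gives $\frac14\mathbb ES_*^2\le8\chi\,\mathbb E\nu+\frac18\mathbb ES_*^2$. Since $\nu$ is bounded, $\mathbb ES_*^2$ is finite, and the claim follows. □

We also use two standard facts. The Gaussian logarithmic Sobolev inequality [17] states that $\operatorname{Ent}(h)\le\frac12\mathbb E[\|\nabla h\|^2/h]$ for smooth positive $h$ under $\mathcal N(0,\mathbf I)$. Let $U$ be standard Gaussian and let $\Pi$ take finitely many values. Applying the inequality to each likelihood $\Pr(\Pi=\pi\mid U)$ and summing gives

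$$I(U;\Pi)\le\tfrac12\,\mathbb E\|\nabla_U\log\Pr(\Pi\mid U)\|^2.\tag{9}$$

Fano's inequality states that if an event $\mathcal E$ has probability at most $\delta$ under the product of the laws of $U$ and $\Pi$, then under their joint law

$$\Pr(\mathcal E)\le\frac{I(U;\Pi)+\ln2}{\ln(1/\delta)}.\tag{10}$$

*Proof of Theorem 2.* Put $\kappa=\gamma^2/128$. We will choose a small constant $c_0$ first and the constant in the dimension condition afterward. That condition makes $p/\log W_\star$ larger than any prescribed constant.

**Step 1: a random instance.** For $t\le T$, draw independent $X_t,U_t\sim\mathcal N(0,\mathbf I_p)$ and put

$$Y_t=\frac{X_t+U_t}{\sqrt2},\qquad V_t=\frac{X_t-U_t}{\sqrt2},\qquad a_t=\frac{X_t}{\sqrt{2p}}.$$

Then $U_t$ is independent of $X_t$, $V_t$ is independent of $Y_t$, and

$$X_t=\sqrt2\,V_t+U_t.\tag{11}$$

Let $C_1$ be a large constant. There are two cases.

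- *Noisy case: $\sigma\ge C_1\varepsilon/\sqrt\kappa$.* Put $\beta=C_1\varepsilon/\sigma$ and $m=\lfloor\kappa/\beta^2\rfloor$. A sample is $\xi=(\xi_1,\dots,\xi_T)$, where $\xi_t=\beta Y_t+Z_t$ with fresh standard Gaussian noise $Z_t$. Put $\hat g_t=\xi_t/(\beta\sqrt{2p})$ if $\|\xi_t\|\le4\sqrt p$, and $\hat g_t=0$ otherwise.
- *Exact case: all smaller $\sigma$.* Put $\beta=m=1$ and $\hat g_t=Y_t/\sqrt{2p}$.

All devices use

$$F(x;\xi)=50\varepsilon\alpha\,\Phi(x/\alpha;a,\hat g).$$

Since $\Phi$ is affine in the guides, $f$ has the same form with $\bar g_t=\mathbb E_\xi\hat g_t$ in place of $\hat g_t$.

Call the parameters *good* if, for all $t$, both $\|X_t\|^2$ and $\|Y_t\|^2$ lie in $[0.9p,1.1p]$ and $\langle X_t,Y_t\rangle\ge0.6p$. They are good except with probability $CTe^{-cp}$. For good parameters, truncation has probability at most $e^{-p}$. By Cauchy–Schwarz it moves $\bar g_t$ by at most $2e^{-p/2}/\beta\le0.01$. So $(a,\bar g)$ satisfies Lemma 1(c), and $\|\hat g_t\|\le3/\beta$.

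By Lemma 1(b), the gradient noise in the noisy case is at most $C\varepsilon/\beta\le\sigma$. The smoothness assumptions hold with $\alpha=C\varepsilon/L$ in the first class and $\alpha=C\varepsilon/(\beta L)$ in the second. Take the largest $T=2^{J+1}-1$ with $600\varepsilon\alpha T\le\Delta$.

In the second class there may be no such $T$. We then take $T=1$, $\alpha=50\varepsilon/L$ and

$$\Phi(x)=\tfrac12\|x\|^2-\langle g_1,x\rangle,\qquad \rho_1=\rho,\qquad \tau\equiv1.$$

This instance satisfies Assumptions 1–3 and Lemma 1(a). Also, $\|x-\bar g_1\|\le1/50$ implies $\langle a_1,\rho(x)\rangle>\gamma$.

In every case good parameters give an instance of the class, $Tm=\Theta(W_\star)$, and every $\varepsilon$-stationary point hits lock $T$. Since $T\le W_\star$, the registers fit in $\mathbb R^d$, and we ignore unused coordinates. From now on points are measured in units of $\alpha$.

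**Step 2: selecting a stage.** Suppose the left side of (4) is at most $c_0pTm$ on every instance of the class.

Order the sessions and reveal all stored strings and random seeds to the server. Session $k$ then produces one public string $\Pi_k$ of $b_k$ bits. The server can simulate a session that makes no calls, so we delete such sessions. We regard the output as the single, unanswered query of a final session.

Put $W=pTm$. Truncate the method to at most $W$ sessions with calls and at most $W$ calls in each. For good parameters this affects the run with probability at most $c_0$. The dimension condition gives

$$(W^2+1)T\le e^{\kappa p},\qquad pW^2\Pr(\text{not good})\le1.\tag{12}$$

So the output of the truncated method hits lock $T$ with probability at least $1/2$.

Let $w_{k,t}$ count the calls of session $k$ at points of stage $t$, and put

$$\Lambda_t=\sum_k w_{k,t}\min\{b_k,p\}.$$

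Each call has exactly one stage, so $\sum_t\mathbb E\Lambda_t\le c_0pTm+1$. Fix $t$ with

$$\mathbb E\Lambda_t\le2c_0pm.\tag{13}$$

Call a query *early* if fewer than $m$ stage-$t$ calls precede it in its session. Call a session *long* if it makes at least $m$ stage-$t$ calls. The output is early. So with probability at least $1/2$ there is a first early query $x^\circ$ that hits a lock of index at least $t$.

In the noisy case, (11) shows that $x^\circ$ satisfies at least one of the following:

1. It hits a lock of index greater than $t$.
2. $\langle V_t,\rho_t(x^\circ)\rangle>\gamma\sqrt p/2$.
3. $\langle U_t,\rho_t(x^\circ)\rangle>\gamma\sqrt p/2$.

In the exact case, replace alternatives 2 and 3 by the single alternative 2′ that $x^\circ$ hits lock $t$. We show that all these alternatives are unlikely.

**Step 3: long sessions leave too few bits.** By (13), we have $\Lambda_t\le\kappa pm$ except with probability $2c_0/\kappa$. On this event, the sum of $\min\{b_k,p\}$ over long sessions is at most $\kappa p<p$. Their messages therefore have total length at most $\kappa p$.

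Condition on the seeds, all sample noises and all parameters of index below $t$. In the noisy case also condition on $Y_t$.

Given an advice string of $\lfloor\kappa p\rfloor$ bits, replay the method with $a_t,\dots,a_T$ replaced by zero. When a session issues its $m$-th stage-$t$ query, record that query, end the session and read its message from the advice. Stop if the advice runs out. By Lemma 1(a), the replay uses only the conditioned data. In the exact case $m=1$, so it never has to answer a stage-$t$ query.

Suppose the advice begins with the true messages of the long sessions. Every query that the replay answers before $x^\circ$ is early, and so hits no lock of index at least $t$. Lemma 1(a) and induction show that the replay reproduces these queries, their stages and their answers. It therefore also produces $x^\circ$.

All advice strings together give at most $2^{\kappa p}(W^2+1)$ points. These points are independent of the later locks and of $V_t$, and in the exact case they are also independent of $X_t$. For one point and one lock, alternative 1, 2 or 2′ has probability at most $e^{-\gamma^2p/8}=e^{-16\kappa p}$. A union bound and (12) give

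$$\Pr(\text{alternative 1, 2 or }2')\le2c_0/\kappa+e^{-14\kappa p}.\tag{14}$$

**Step 4: samples give too little information.** Consider the noisy case. We now use a different conditioning. Fix the seeds, all locks, and all $U_{t'}$ and sample noises with $t'\ne t$. Then $U=U_t$ is still standard Gaussian.

By Lemma 1(a), $U$ affects a session only through the components

$$\xi_t=\beta(X_t+U)/\sqrt2+Z_t$$

read by its stage-$t$ calls. List these components in the order in which they are first read. Given $U$ and $\Pi_{<k}$, they form an independent Gaussian sequence, stopped at a time $\nu\le w_{k,t}$. Denote their noises by $Z^{(1)},Z^{(2)},\dots$. Differentiating the Gaussian density gives

$$\nabla_U\log\Pr(\Pi_k\mid U,\Pi_{<k})=\frac\beta{\sqrt2}\,\mathbb E\Big[\sum_{j\le\nu}Z^{(j)}\,\Big|\,U,\Pi_{\le k}\Big],$$

because unread noises have conditional mean zero.

Given $U$, these scores are martingale differences in $k$. Let $\Pi$ be the whole transcript. By (9), Lemma 2 and (13),

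$$I(U;\Pi)\le C\beta^2\,\mathbb E\Lambda_t\le Cc_0\kappa p,\tag{15}$$

where the information is averaged over the fixed data.

An early query also uses up to $m$ components that are private to its session. Let $q_k(U,\Pi_{<k})$ be the conditional probability that session $k$ has an early query $x$ with $\langle U,\rho_t(x)\rangle>\gamma\sqrt p/2$. Set $q_k=0$ if there is no session $k$.

Fix a history $\pi_{<k}$ and draw $U$ from its prior. Compare the first $m$ components with a reference experiment in which the shift $\beta U/\sqrt2$ is removed. There the queries are independent of $U$, so the event has probability at most $We^{-16\kappa p}\le e^{-15\kappa p}$. The second moment of the likelihood ratio is

$$\mathbb E\exp(m\beta^2\|U\|^2/2)\le(1-\kappa)^{-p/2}\le e^{\kappa p}.$$

By Cauchy–Schwarz, $\mathbb E_Uq_k(U,\pi_{<k})\le e^{-7\kappa p}$.

Let $\mathcal E$ be the event that $q_k>e^{-2\kappa p}$ for some $k$. If $U$ and $\Pi$ were independent, Markov's inequality and (12) would bound its probability by $e^{-4\kappa p}$. So (10) and (15) give $\Pr(\mathcal E)\le Cc_0+1/(\kappa p)$. The sessions with $q_k\le e^{-2\kappa p}$ contribute total probability at most $(W+1)e^{-2\kappa p}$. Therefore

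$$\Pr(\text{alternative 3})\le Cc_0+1/(\kappa p)+e^{-\kappa p}.\tag{16}$$

For small $c_0$ and large $p$, the bounds (14) and (16) sum to less than $1/2$. This contradicts Step 2. Since $Tm=\Theta(W_\star)$, we obtain (4). Dividing by $\min\{l+s,p\}$ gives (5). □

Theorems 1 and 2 determine the number of calls up to logarithmic factors whenever one $B$-bit number fits in a message or in storage. In particular, any method that keeps the unconstrained complexity $O(W_\star)$ must have

$$l+s=\Omega(d/\log W_\star).$$

So the size of the error-feedback buffer is nearly optimal under strong compression. When $s=0$, the factor $d/l$ seen in FL-SSGD is necessary up to a logarithm.

**Remark 1.** The lower bound also holds for large finite datasets accessed by random draws, as in FL-SSGD. Give each device sufficiently many independent samples from Step 1. As the datasets grow, the empirical guides approach $\bar g$, which satisfies Lemma 1(c) with slack. The probability that the truncated method draws any sample twice tends to zero.

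## V. Consequences for Uplink Time

Suppose every device makes at most $K$ calls and uploads $l$ bits in each round. A method with $R$ rounds makes at most $nKR$ calls. Under the hypotheses of both theorems, (3) and (5) show that the optimal number of rounds is

$$R=\tilde\Theta\Big(\Big(1+\frac d{l+s}\Big)\frac{W_\star}{nK}\Big)\qquad\text{whenever}\qquad \frac{\varepsilon^2W_\star}{L\Delta}\ge nK\,\frac{l+s}{l}.\tag{17}$$

For $\sigma>0$, the left side of this condition grows as $\varepsilon$ decreases, so it describes the high-accuracy regime. We apply (17) to the two transmission schemes of [1].

### A. Time Sharing

If devices transmit in turn at rates $r_i$, a round takes $l\sum_i r_i^{-1}$ seconds of uplink time. For $l+s\le d$, the optimal total is

$$\tilde\Theta\Big(\frac{l}{l+s}\cdot\frac{dW_\star}{nK}\sum_{i=1}^n\frac1{r_i}\Big).\tag{18}$$

When $s=0$, the message length cancels: shorter messages require proportionally more rounds. Storage reduces the time by the factor $1+s/l$, and the gain stops growing once $s$ is about $d$.

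### B. Channel Sharing

If the devices share a total rate $r$, the optimal uplink time in the same regime is

$$\tilde\Theta\Big(\frac{l}{l+s}\cdot\frac{dW_\star}{Kr}\Big).$$

Unequal or adaptive allocations do not help a storage-free method. With $s=0$ and $w_k\le K$, inequality (4) forces an expected total upload of at least $cpW_\star/K$ bits, however the message lengths are chosen. In the regime of (17), uncompressed minibatch methods already attain this up to logarithms.

### C. Datasets That Can Be Reread by Index

FL-SSVRG also makes full passes over a fixed dataset. Suppose there are $N$ samples in total, $f$ is their average loss, and a device may call any of its samples by index in any session. Impose only Assumptions 1 and 3.

**Proposition 1.** *For $d\ge C$, every method that succeeds in this model has an instance on which $\mathbb E\sum_kw_k\min\{b_k,d\}\ge Nd/4$.*

*Proof.* Take $F(x;\xi_j)=\frac L2\|x\|^2-\langle\xi_j,x\rangle$ with $\xi_j=\theta+Z_j-\bar Z$. Here $\theta$ is uniform on $\{\pm10\varepsilon/\sqrt d\}^d$, the $Z_j$ are independent isotropic Gaussians, and $\bar Z$ is their average. The initial gap is $50\varepsilon^2/L\le\Delta$. Fix the seeds and reveal the stored strings as before.

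An $\varepsilon$-stationary point has the signs of $\theta$ in all but $d/100$ coordinates. For an independent guess this has probability at most $e^{-0.48d}$. By (10), the transcript carries at least $d/4+1$ nats about $\theta$, on average over the seeds.

For each $j$, the noise in the other samples $\xi_{-j}$ has nonsingular covariance. So a large enough noise variance gives $I(\theta;\xi_{-j})\le1$.

Given $\xi_{-j}$ and the past, it is determined whether session $k$ calls sample $j$. If it does not, its message is determined too. If it does, the message adds at most $\min\{b_k,d\}$ nats about $\theta$. The expected sum of $\min\{b_k,d\}$ over sessions that call $j$ is therefore at least $d/4$. Summing over $j$ proves the claim. □

Thus $\Omega(d/(l+s))$ passes over the data are necessary. Theorem 2 with $\sigma=0$ also applies here, because its samples are identical. Together these give

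$$\tilde\Omega\Big(\Big(1+\frac d{l+s}\Big)\Big(N+\frac{L\Delta}{\varepsilon^2}\Big)\Big)\ \text{calls}.$$

Running finite-sum SPIDER [15] block by block, with $B$ large enough for the range of the gradients, uses $O((1+dB/(l+s))(N+\sqrt N L\Delta/\varepsilon^2))$ calls. Up to logarithms and $B$, the bounds match when $N=O(1)$ or $N\ge(L\Delta/\varepsilon^2)^2$. We have not closed the gap in between. Step 4 needs fresh samples in each session, and index access removes that independence.

## VI. Conclusion

We determined, up to logarithmic factors, how device storage and uplink capacity affect the gradient complexity of nonconvex stochastic FL. The unconstrained complexity is multiplied by $1+d/(l+s)$. Nonlinear encoding, local training and server memory cannot improve on a buffered subspace method in this measure. Removing the logarithms and settling the intermediate range for index access remain open.
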